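\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Fm}{\mathbb{F}_m}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{o_{\rm p}}
\newcommand{\Op}{O_{\rm p}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{How much can log-concavity shorten a confidence interval for an ROC curve?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study confidence limits for the value of an ROC curve at a fixed false positive fraction that are valid for all pairs of log-concave densities. We determine their best possible first-order accuracy at every fixed pair with sensitivity in $(0,1)$, and construct limits, valid at every sample size, that come arbitrarily close to it. The empirical ROC curve can be improved at first order exactly when one of the log-densities is affine near the threshold. The sum of the two optimal margins always exceeds $1/\sqrt{2e}\approx0.43$ times that of the empirical margins, and this constant is sharp.

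We also locate a breakdown of the percentile bootstrap interval based on the log-concave ROC estimator of \citet{rufibach}. Shift a normal or logistic case distribution so that the sensitivity tends to one while the expected number of false negatives among $n$ cases tends to infinity. Coverage tends to the nominal level if this number is of larger order than $(\log n)^2$ in the normal model, or $n^{2/3}$ in the logistic model. It tends to zero if the number is of smaller order. The percentile interval based on the empirical curve is asymptotically correct in both ranges.
\end{abstract}

\section{Introduction}\label{intro}
The receiver operating characteristic (ROC) curve gives the sensitivity of a diagnostic test as a function of its false positive fraction. Let $F$ and $G$ be the distribution functions of the test result among controls and cases, with densities $f$ and $g$. We fix a false positive fraction $t\in(0,1)$ and write
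\[
 x=F^{-1}(1-t),\qquad \theta=R(t;F,G)=1-G(x)
\]
for the threshold and the sensitivity. The data are independent samples $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$, with $m,n\ge2$ and empirical distribution functions $\Fm$ and $\Gn$. In all asymptotic statements $n/m\to\lambda\in(0,\infty)$. The empirical estimator $\tilde R=R(t;\Fm,\Gn)$ has asymptotic variance $\sigma^2/n$, where
\[
 \sigma^2=\theta(1-\theta)+\lambda r^2t(1-t),\qquad r=g(x)/f(x),
\]
see \citet{hsieh}. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. The usual upper and lower confidence limits of level $1-\alpha$ then each have margin $z\sigma/\sqrt n$.

\citet{rufibach} replaces $\Fm$ and $\Gn$ by log-concave maximum likelihood estimates. He shows that the resulting estimator $\hat R$ is asymptotically equivalent to $\tilde R$ for smooth, strongly concave log-densities, away from the ends of the curve. He also proposes a percentile bootstrap interval, which in his simulations is shorter than a nonparametric competitor at similar coverage. This raises two questions. How much shorter can any interval be, if it is to be valid under log-concavity alone? And how far towards high sensitivities do the equivalence and the bootstrap remain correct?

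Confidence bands under log-concavity and a related constraint are constructed in \citet{walther} and \citet{dkw}. These papers give finite-sample coverage and rates, and the second finds large gains in the tails. They do not determine optimal constants. The best expected length at a single distribution goes back to \citet{pratt}. It is studied for shape-constrained regression in \citet{cai}, and for Gaussian regression over convex parameter sets in \citet{armstrong}.

Closest to our first question is \citet{rieder}, who bounds the accuracy of one-sided limits by projecting the influence function on a convex tangent cone. Our lower bound uses his argument. What we add is the form of the projection at an arbitrary log-concave density, limits that approach the bound while being exactly valid over the whole nonconvex model, and the sharp constant $1/\sqrt{2e}$.

As for the second question, the bootstrap is known to be inconsistent at boundary points of a parameter space \citep{andrews,fang} and for the Grenander density estimator \citep{sen}. In our examples its coverage tends to zero, although the densities may be normal and the empirical bootstrap works. We find the order of magnitude at which this starts.

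Section~\ref{logcon} collects facts on log-concave densities, and Section~\ref{new} defines the new limits. The bounds are stated in Section~\ref{main} and illustrated in Section~\ref{illus}. Section~\ref{boot} treats the bootstrap, and Section~\ref{concl} concludes. Proofs are in the appendix.

\section{Log-concave densities}\label{logcon}
Let $\FF$ be the class of distributions on $\R$ with a log-concave density. We use the same letter for a distribution and its distribution function. We need the following known facts.
\begin{itemize}
\item[L1] $\FF$ is closed under conditioning on an interval. If $P\in\FF$, then $P$ and $1-P$ are log-concave functions. If $W\ge0$ has its law in $\FF$, then $\E W^2\le2(\E W)^2$ \citep{barlow,saumard}.
\item[L2] A density in $\FF$ with mean $0$ and variance $1$ is at most $1$ and has exponential tails, with universal constants \citep[Section 5]{lovasz}.
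\item[L3] If $P_n\to P$ weakly within $\FF$, the densities converge almost everywhere and in $L^1$ \citep[Proposition 2]{cule}. By concavity, the log-densities converge locally uniformly in the interior of the support of $P$.
\item[L4] Let $Q$ have finite support with at least two points, and let $\hat Q$ be its log-concave maximum likelihood estimate. The log-density of $\hat Q$ is affine between consecutive \emph{knots}. The knots are atoms of $Q$ and include the two extreme atoms, which bound the support of $\hat Q$. Moreover
\[
 \int_{-\infty}^y(\hat Q-Q)(u)\dd u\le0\quad\text{for all }y.
\]
At a knot $y$ equality holds, and $Q(y-)\le\hat Q(y)\le Q(y)$. See \citet{dr} and \citet[Theorem 2.7, Remarks 2.8 and 2.10]{dss}.
\end{itemize}
For a point mass $Q$ we set $\hat Q=Q$.

\paragraph{Concave approximation of a step.}
Let $P\in\FF$, let $x$ be interior to its support, and put
\[
 \psi_+=1_{(x,\infty)},\qquad\psi_-=1_{(-\infty,x]}.
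\]
For an open interval $I\ni x$ inside the support, define $k_\pm=k_\pm[P,I]$ as follows. On $I$ it is the $L^2(P|_I)$ projection of $\psi_\pm$ on the closed convex cone of concave functions. Outside $I$ it equals $\psi_\pm$, except that at a finite endpoint of $I$ we take the smaller of the two one-sided limits. If $x\notin I$, in particular if $I$ is empty, we put $k_\pm=\psi_\pm$. For either sign, the projection is characterized by
\begin{equation}\label{proj}
 \int(\psi-k)k\dd P=0,\qquad\int(\psi-k)v\dd P\ge0\quad\text{for all convex }v\in L^2(P|_I).
\end{equation}
In particular $\psi-k$ is orthogonal to affine functions, and
\begin{equation}\label{pyth}
 \Var_P(k)=\Cov_P(\psi,k)=\Var_P(\psi)-\int(\psi-k)^2\dd P.
\end{equation}
The projection has at most one kink.

\begin{lemma}\label{shape}
If $x\in I$, then $k_\pm=\min(\ell_\pm,1)$ on $I$, where $\ell_\pm$ is affine and $0<\ell_\pm(x)<1$. The slope of $\ell_+$ is positive and that of $\ell_-$ is negative.
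\end{lemma}

Let $I(P,x)$ be the largest open interval containing $x$ on which the log-density of $P$ is finite and affine. It is empty if there is no such interval. Define
\[
 v_\pm(P)=\Var_P\bigl(k_\pm[P,I(P,x)]\bigr)>0.
\]

\section{New confidence limits}\label{new}
We call $U_n$ a \emph{valid upper limit} if $\Pr_{F,G}(\theta\le U_n)\ge1-\alpha$ for all $F,G\in\FF$. Valid lower limits and valid intervals are defined in the same way. A pair $(F,G)\in\FF^2$ is \emph{nondegenerate} if $0<\theta<1$.

Our limits invert one test for each pair. Let $P\in\FF$ have log-density $\varphi$ with right derivative $\varphi'$. Within the interior of the support, let
\[
 J_n(P,x)=\{y:|\varphi'(y)-\varphi'(x)|\le1/\log n\}.
\]
Fix $\delta>0$. An interval $J$ with endpoints $a\le b$ is trimmed to
\[
 J^\delta=\{y:P(a)+\delta<P(y)<P(b)-\delta\}.
\]
For a hypothesized nondegenerate pair $(F,G)$, with its own $x$ and $r$, put
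\begin{gather*}
 k^G=k_+[G,J_n(G,x)^\delta],\qquad k^F=k_-[F,J_n(F,x)^\delta],\\
 S_n(F,G)=\int k^G\dd(G-\Gn)+r\int k^F\dd(F-\Fm).
\end{gather*}
For a degenerate pair put $S_n=0$. In both cases, reset $S_n$ to $+\infty$ if $\|\Fm-F\|_\infty$ or $\|\Gn-G\|_\infty$ exceeds $\eps_n=n^{-2/5}$. Let $c_n(F,G)\le\infty$ be the $(1-\alpha)$-quantile of $S_n(F,G)$ for data drawn from $(F,G)$, and define
\[
 U_n^\delta=\sup\{R(t;F,G):F,G\in\FF,\ S_n(F,G)\le c_n(F,G)\},
\]
with $\sup\emptyset=0$. As a supremum over the section of a Borel set, $U_n^\delta$ is universally measurable. It is valid because the true pair is accepted with probability at least $1-\alpha$.

Changing the sign of all observations and replacing $t$ by $1-t$ turns $\theta$ into $1-\theta$. This yields a valid lower limit $L_n^\delta$.

\section{Main results}\label{main}
For a nondegenerate pair define
\[
 \sigma_U^2=v_+(G)+\lambda r^2v_-(F),\qquad\sigma_L^2=v_-(G)+\lambda r^2v_+(F).
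\]

\begin{theorem}\label{optimal}
Let $(F,G)\in\FF^2$ be a fixed nondegenerate pair and let $c>0$.
\begin{itemize}
\item[(a)] Every sequence of valid upper limits satisfies
\[
 \liminf_{n\to\infty}\Pr\bigl(\sqrt n(U_n-\theta)\ge c\bigr)\ge\Phi(z-c/\sigma_U).
\]
\item[(b)] There are numbers $\sigma_{U,\delta}\in(0,\sigma]$, not depending on $c$ and tending to $\sigma_U$ as $\delta\downarrow0$, such that
\[
 \limsup_{n\to\infty}\Pr\bigl(\sqrt n(U_n^\delta-\theta)\ge c\bigr)\le\Phi(z-c/\sigma_{U,\delta}).
\]
\end{itemize}
The same holds for lower limits, with $\theta-L_n$ and $\sigma_L$ in place of $U_n-\theta$ and $\sigma_U$.
\end{theorem}

If the margin of a limit is measured by the median of $U_n-\theta$ or $\theta-L_n$, the optimal margins are therefore $z\sigma_U/\sqrt n$ and $z\sigma_L/\sqrt n$ to first order. The same quantities govern intervals whose error probability may be divided between the two sides in any way.

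\begin{corollary}\label{length}
At a fixed nondegenerate pair, the infimum of the expected length over all valid intervals is
\[
 \frac{\sigma_U+\sigma_L+o(1)}{\sqrt n}\int_0^\infty\Phi(z-c)\dd c.
\]
\end{corollary}

Thus $(\sigma_U+\sigma_L)/(2\sigma)$ measures what log-concavity can save. The next theorem gives its exact bounds.

\begin{theorem}\label{constant}
Every nondegenerate pair in $\FF^2$ satisfies $\sigma_U^2+\sigma_L^2>(2/e)\sigma^2$ and
\[
 \frac1{\sqrt{2e}}<\frac{\sigma_U+\sigma_L}{2\sigma}\le1.
\]
Equality on the right holds if and only if neither $\log f$ nor $\log g$ is affine on a neighbourhood of $x$. The constant on the left is best possible for every $t$ and $\lambda$.
\end{theorem}

\paragraph{Comments on the assumptions.}
No smoothness or compact support is needed. For part (a) of Theorem~\ref{optimal} it suffices that the smallest coverage over $\FF^2$ has lower limit at least $1-\alpha$. In part (b), validity is uniform over $\FF^2$, but the statement on accuracy is for each fixed pair.

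\section{Illustration of the bound}\label{illus}
Let $F=G$ be uniform on $(0,1)$ and $t=1/2$. Then $k_+(y)=\min(16y/9-1/3,1)$. Indeed, the residual vanishes beyond $3/4$, is orthogonal to affine functions and has signs $+,-,+$, which gives \eqref{proj}. By \eqref{pyth} and symmetry $v_\pm=7/36$. Both margins are therefore $\sqrt7/3\approx0.88$ times the empirical ones.

The extreme case is an accurate test with an exponential tail. Fix $F\in\FF$, and let $G$ be the standard Laplace distribution centred at $x+w$, where $w\to\infty$. Put $p=G(x)=e^{-w}/2$. Then $r=O(p)$, so $\sigma^2\sim p$ and the controls contribute only $O(p^2)$ to $\sigma_U^2$ and $\sigma_L^2$. Here $I=I(G,x)=(-\infty,x+w)$. Given $Y\in I$, the variable $W=x+w-Y$ is standard exponential, and
\[
 v_\pm(G)=\tfrac12\Var(k_\pm\mid I)+p^2.
\]
By Lemma~\ref{shape} and \eqref{pyth}, the conditional variance equals $\Cov(1_{\{W>w\}},h)^2/\Var(h)$. For $k_+$ we have $h=(W-c)_+$ with some $c\in[0,w]$, and for $k_-$ we have $h=\min(W,c)$ with some $c\ge w$.

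In the first case the covariance lies in $[0,2p(1+w-c)]$ and $\Var(h)=e^{-c}(2-e^{-c})$. In the second it lies in $[0,2p(1+w)]$ and $\Var(h)\to1$. Since $(1+d)^2e^{-d}$ has maximum $4/e$ on $d\ge0$ and vanishes at infinity,
\[
 v_+(G)\le p\sup_{0\le c\le w}\frac{(1+w-c)^2e^{-(w-c)}}{2-e^{-c}}+p^2\le\Bigl(\frac2e+o(1)\Bigr)p,
\]
while $v_-(G)=O(p^2w^2)$. Hence
\begin{equation}\label{laplace}
 \limsup_{w\to\infty}\sigma_U^2/\sigma^2\le2/e,\qquad\sigma_L/\sigma\to0.
\end{equation}
So one margin can be reduced by an arbitrarily large factor. By Theorem~\ref{constant}, the other is then asymptotically at least $\sqrt{2/e}\approx0.86$ times its empirical counterpart.

\section{Bootstrap confidence intervals}\label{boot}
Resample each of the two samples with replacement. Let $\hat F^\#$ and $\hat G^\#$ be the log-concave estimates from the resamples, and put $\hat R^\#=R(t;\hat F^\#,\hat G^\#)$. The interval of \citet[Section 7]{rufibach} runs from the $\alpha$-quantile to the $(1-\alpha)$-quantile of $\hat R^\#$ given the data. We call it the log-concave percentile interval. Its nominal coverage is $1-2\alpha$.

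\begin{theorem}\label{phase}
Assume that
\begin{itemize}
\item[C1] $F\in\FF$ is fixed, and $G=G_0(\cdot-\mu_n)$ for a fixed normal, logistic or Laplace distribution $G_0$;
\item[C2] the false negative fraction $p_n=1-\theta_n=G(x)$ satisfies $p_n\to0$ and $np_n\to\infty$.
\end{itemize}
Put $N_n=(\log n)^2$, $n^{2/3}$ or $n$ in the normal, logistic or Laplace case, respectively.
\begin{itemize}
\item[(a)] If $np_n/N_n\to0$, then with probability tending to one $\hat R>\theta_n$, $\hat R^\#>\theta_n$, and the whole log-concave percentile interval lies above $\theta_n$.
\item[(b)] If $np_n/N_n\to\infty$, then $\hat R-\tilde R=\op(\sqrt{p_n/n})$. The interval has endpoints $\tilde R\pm(z+\op(1))\sqrt{p_n/n}$, and its coverage tends to $1-2\alpha$.
\item[(c)] Under C1 and C2 alone, the percentile interval based on the empirical ROC curve has endpoints of the form in (b), and its coverage tends to $1-2\alpha$.
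\end{itemize}
\end{theorem}

In case (a) the error is always in the optimistic direction. It occurs for every $\alpha$, so no fixed increase of the nominal level repairs it. The equivalence of $\hat R$ and $\tilde R$ fails as well, since $\sqrt{n/p_n}(\tilde R-\theta_n)$ is asymptotically standard normal. In the Laplace model C2 always implies case (a).

\begin{corollary}\label{size}
The infimum, over pairs of normal distributions, of the coverage of the log-concave percentile interval tends to zero. Moreover, for every $\eta>0$ there is a fixed pair of Laplace distributions at which the coverage is below $\eta$ for all large $n$.
\end{corollary}

The reason is that, in case (a), the data cannot distinguish the left tail of $G$ from an exponential one. The function $\log(\hat G^\#/G)$ is then nearly concave, and it is nearly zero further to the right, where observations are plentiful. Such a function can only bend downwards in the tail. This applies to every resample, so the bootstrap distribution lies on one side of the truth.

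\section{Conclusions}\label{concl}
At a fixed pair, log-concavity improves the first-order accuracy of valid limits only through affine pieces of the log-densities. It can divide the sum of the two margins by almost $\sqrt{2e}\approx2.33$, and by no more. The pairs that approach this factor in Section~\ref{illus} are also pairs at which the coverage of the log-concave percentile interval collapses.

Our limits are meant to show that the bound is sharp, and we do not give an algorithm for them. We have not treated the critical range $np_n\asymp N_n$, or the smoothed log-concave estimator.

\section*{Appendix}
\appendix

\section{Additional details on log-concave densities}
In this section $C$ denotes universal constants.

\begin{proof}[Proof of Lemma~\ref{shape}]
By reflection it suffices to treat $k=k_+$. Let $I=(a,b)$ and $V\sim P(\cdot\mid I)$. Since $\E k(V)>0$, the set $\{y\in I:k(y)>0\}$ is a nonempty interval $(a',b')$. Since $\Cov(k(V),V)=\Cov(\psi_+(V),V)>0$, the function $k$ is not nonincreasing. By concavity, $a'>-\infty$.

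If $a'<x<b'$, let $\ell$ be the line through $(a',k(a'+))$ and $(x,k(x))$. If $x\le a'$, let $\ell$ be a tangent to $k$ at $a'$. If $x\ge b'$, let $\ell=0$. In each case $|\ell|\le|k|$ on $(a,x)$ and $\ell\ge k$ on $(x,b)$. So the concave function $\min(\ell,1)$ is pointwise at least as close to $\psi_+$ as $k$ is, and it equals $k$ by uniqueness. The slope is positive because the covariance above is.

If $\ell(x)\le0$ or $\ell(x)\ge1$, then $\psi_+-k$ changes sign at most once. This is impossible for a nonzero function orthogonal to all affine functions.
\end{proof}

\begin{lemma}\label{envelope}
Let $p=P(x)$. For $y$ interior to the support of $P$, with $u=P(y)$, put
\[
 H(y)=\begin{cases}1+\log(p/u),&y\le x,\\(p/u)^{3/4}\{1-\log(1-u)\},&y>x.\end{cases}
\]
Then $\int H^2\dd P\le Cp$, and for every $I$ both $|1-k_+|$ and $|k_-|$ are at most $CH$.
\end{lemma}

\begin{proof}
The first claim follows by integration in $u$. For the second we may assume $x,y\in I=(a,b)$. Let $V\sim P(\cdot\mid I)$. For $y<x$ and $L=\log(p/u)$, log-concavity of the distribution function gives $\int_y^xP(s)\dd s\ge(x-y)(p-u)/L$. Therefore
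\begin{align}
 \E(x-V\mid V<x)&\ge\E(x-V\mid y<V<x)=\int_y^x\frac{P(s)-u}{p-u}\dd s\notag\\
 &\ge(x-y)\Bigl(\frac1L-\frac1{e^L-1}\Bigr)\ge\frac{x-y}{2+L}.\label{mean}
\end{align}

On $I$ the function $h=1-k_+$ is nonnegative and nonincreasing, with $\int_Ih\dd P=p-P(a)$. For $y>x$ this gives
\[
 h(y)\le\frac{p-P(a)}{u-P(a)}\le\frac pu.
\]
On $(a,x]$ it is affine with some slope $-\beta$, and the same integral gives $\beta\,\E(x-V\mid V<x)\le1$. Since $h(x)<1$, \eqref{mean} yields $h(y)\le3+\log(p/u)$ for $y\le x$.

Next, $0<k_-\le1$ on $(a,x]$, and $k_-(y)=k_0-\beta(y-x)$ on $(x,b)$, with $0<k_0<1$ and a new $\beta>0$. Fix $y\in(x,b)$ and put $q=\Pr(V\le x)\le p/u$ and $\mu=\E(V-x\mid V>x)$. From $\E k_-(V)=q$ we get
\begin{equation}\label{k0}
 0\le(1-q)(k_0-\beta\mu)\le q.
\end{equation}
Together with the reflected form of \eqref{mean}, this gives $|k_-(y)|\le k_0\{2-\log(1-u)\}$.

It remains to show that $k_0\le Cq^{3/4}$. We may assume $q\le1/2$, $\E V=0$ and $\Var(V)=1$. By L2 the density of $V$ given $V>x$ is at most $2$, so its variance is at least $1/48$. Write the covariance in terms of two independent copies of $V$, and keep only the event that both exceed $x$. As $k_-$ is nonincreasing on $I$, this gives
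\[
 \beta/192\le-\Cov(k_-(V),V)=-\E(V1_{\{V\le x\}})\le Cq^{7/8},
\]
where the last step uses H\"older's inequality and $\E V^8\le C$. Markov's inequality gives $-x\le Cq^{-1/8}$, so $\mu\le2-x\le Cq^{-1/8}$. By \eqref{k0}, $k_0\le2q+\beta\mu\le Cq^{3/4}$.
\end{proof}

The next lemma uses convexity between consecutive knots. This idea comes from the Marshall inequalities of \citet{drw} and \citet[Lemma 2]{kim}. We need a version that is weighted in the tail and applies to resamples.

\begin{lemma}\label{compare}
Let $Q$ be the empirical distribution of a sample of size $n$ from $P\in\FF$, or of a bootstrap resample of it. Let $0<P(x)<1$. If $a<x<b$ are consecutive knots of $\hat Q$ and $k_\pm=k_\pm[P,(a,b)]$, then almost surely
\begin{equation}\label{sandwich}
 \int k_-\dd(Q-P)\le\hat Q(x)-P(x)\le\int(1-k_+)\dd(Q-P).
\end{equation}
Moreover,
\begin{equation}\label{moment}
 \E|\hat Q(x)-P(x)|\le C\sqrt{P(x)/n}.
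\end{equation}
\end{lemma}

\begin{proof}
Take either sign. On $[a,b]$ the ratio $\mathrm d\hat Q/\mathrm dP$ is bounded and log-convex, hence convex. By \eqref{proj},
\[
 \int(\psi-k)\dd\hat Q\ge0=\int(\psi-k)\dd P.
\]
Let $Q_0$ consist of $Q|_{(a,b)}$ and the masses $Q(a)-\hat Q(a)$ at $a$ and $\hat Q(b)-Q(b-)$ at $b$. By L4 and two integrations by parts, the concave function $\min(\ell,1)$ has at least as large an integral under $\hat Q|_{[a,b]}$ as under $Q_0$. The measure $Q-Q_0$ has the same mass as $\hat Q$ on each side of $(a,b)$. By our convention for $k(a)$ and $k(b)$, it follows that $\int k\dd\hat Q\ge\int k\dd Q$. Thus $\int\psi\dd(\hat Q-P)\ge\int k\dd(Q-P)$, and the two signs give \eqref{sandwich}.

Almost surely $x$ is not an atom of $Q$, and outside the range of the atoms $\hat Q(x)=Q(x)$. Hence $|\hat Q(x)-P(x)|\le\sup_h|\int h\dd(Q-P)|$, where $h$ ranges over functions with at most four affine pieces and $|h|\le CH$. This class is VC-subgraph with a universally bounded index. For such a class the expected supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope \citep[Theorems 2.6.7 and 2.14.1]{vw}. With Lemma~\ref{envelope}, this proves \eqref{moment} for the sample. For the resample, apply the same inequality conditionally on the sample, and then use Jensen's inequality and the triangle inequality.
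\end{proof}

\section{Proof of Theorem~\ref{optimal} and Corollary~\ref{length}}
By reflection it suffices to consider upper limits. We first show that $k_\pm$ can be approximated by scores of paths within $\FF$.

\begin{lemma}\label{paths}
Let $P\in\FF$, $0<P(x)<1$ and $k=k_\pm[P,I(P,x)]$. There are functions $s$, arbitrarily close to $k$ in $L^2(P)$, for which $s-\int s\dd P$ is the score at $0+$ of a path $(P_\eps)_{0\le\eps<\eps_0}$ in $\FF$. The path starts at $P$, has constant support, is continuous in total variation, and is differentiable in quadratic mean at $0+$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the log-density, and let $\nu=-\varphi''$, a measure on the interior of the support. Up to a null set, $k$ is a concave Lipschitz function $\bar k$ plus at most two terms of the form
\begin{equation}\label{jump}
 1_{\{y>y_0\}}\{c_1+c_2(y-y_0)\}.
\end{equation}
Here $y_0$ is an endpoint of $I(P,x)$ interior to the support of $P$, or $y_0=x$ if $I(P,x)$ is empty. In both cases $y_0$ lies in the support of $\nu$.

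For each such term let $\nu_0$ be the restriction of $\nu$ to a short interval around $y_0$, these intervals being disjoint. Let $w>0$ be its mass, and put
\begin{gather*}
 \chi(y)=\int(y-u)_+\,\nu_0(\mathrm du),\\
 \rho_\eps(y)=\chi(y)-(1-\eps c_2/w)\,\chi(y-\eps c_1/w).
\end{gather*}
Adding $\rho_\eps$ to $\varphi$ removes the curvature $\nu_0$ and puts back a shifted positive multiple of it. Hence $\varphi+\eps\bar k+\sum\rho_\eps$ is concave for small $\eps\ge0$. Let $P_\eps$ be the corresponding normalized distribution.

We have $|\rho_\eps(y)|/\eps=O(1+|y|)$ and $\rho_\eps/\eps\to(c_1\chi'+c_2\chi)/w$ almost everywhere. As $P$ has exponential tails, dominated convergence gives continuity and differentiability in quadratic mean, with $s=\bar k+\sum(c_1\chi'+c_2\chi)/w$. When the interval shrinks to $y_0$, the function $(c_1\chi'+c_2\chi)/w$ tends to \eqref{jump} in $L^2(P)$.
\end{proof}

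\paragraph{Proof of part (a).}
Take such paths through $G$ and $F$, with $s^G$ close to $k_+[G,I(G,x)]$ and $s^F$ close to $k_-[F,I(F,x)]$. Put
\begin{align*}
 A&=\Cov_G(\psi_+,s^G)+\lambda r^2\Cov_F(\psi_-,s^F),\\
 B&=\Var_G(s^G)+\lambda r^2\Var_F(s^F).
\end{align*}
By \eqref{pyth}, both can be made arbitrarily close to $\sigma_U^2$. Along either path $P_\eps(y)=P(y)+\eps\Cov_P(1_{(-\infty,y]},s)+o(\eps)$, uniformly in $y$. Since $f$ and $g$ are continuous and positive at $x$,
\[
 R(t;F_{\lambda r\eps},G_\eps)=\theta+A\eps+o(\eps).
\]
By continuity we can choose $\eps\sim c/(A\sqrt n)$ so that this equals $\theta+c/\sqrt n$. The log-likelihood ratio of this pair against $(F,G)$ is asymptotically $N(-\omega^2/2,\omega^2)$ under $(F,G)$, where $\omega=c\sqrt B/A$ \citep[Lemma 25.14]{vaart}.

Let $C_n$ be any valid confidence set. The event $\theta+c/\sqrt n\notin C_n$ has probability at most $\alpha$ under the perturbed pair. By the Neyman--Pearson lemma and Le Cam's third lemma, its probability under $(F,G)$ is at most $\Phi(\omega-z)+o(1)$. Letting $A$ and $B$ tend to $\sigma_U^2$ gives
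\begin{equation}\label{false}
 \liminf_{n\to\infty}\Pr(\theta+c/\sqrt n\in C_n)\ge\Phi(z-c/\sigma_U).
\end{equation}
Take $C_n=(-\infty,U_n]$.\hfill$\Box$

\paragraph{Proof of part (b).}
Denote the true pair by $(F_0,G_0)$, with $x_0$, $r_0$ and $\theta_0$. Let $\mathcal N_n$ be the set of log-concave pairs within $2\eps_n$ of it in supremum distance. By the Dvoretzky--Kiefer--Wolfowitz inequality, all $c_n(F,G)$ are finite for large $n$, and all accepted pairs lie in $\mathcal N_n$ except on an event of probability $o(n^{-1})$. In Steps 1 to 3, $(F_n,G_n)\in\mathcal N_n$ is an arbitrary deterministic sequence. The conclusions therefore hold uniformly over $\mathcal N_n$.

\emph{Step 1: expansion of the sensitivity.} We have $x_n-x_0=O(\eps_n)$. By L3 and concavity, the densities are eventually uniformly Lipschitz and bounded away from zero on compact subsets of the interior of the limiting support. Averaging over intervals of length $\eps_n^{1/2}$ shows that they, and their logarithms, converge there at rate $O(\eps_n^{1/2})$. Hence $r_n-r_0=O(\eps_n^{1/2})$. Since $F_n(x_n)=F_0(x_0)$,
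\begin{equation}\label{linear}
 \theta_n-\theta_0=\int\psi_+\dd(G_n-G_0)+r_n\int\psi_-\dd(F_n-F_0)+O(\eps_n^{3/2}),
\end{equation}
where the steps are located at $x_n$. Note that $\eps_n^{3/2}=o(n^{-1/2})$.

\emph{Step 2: convergence of the projections.} We treat $G$; the argument for $F$ is the same. Put $I=I(G_0,x_0)$, $J_n=J_n(G_n,x_n)$ and $\gamma_n=\log g_n$.

Suppose that $I$ is empty. Choose interior points $y_1<x_0<y_2$ with $G_0(y_2)-G_0(y_1)<\delta$. Then $\gamma_0'(y_1+)>\gamma_0'(y_2-)$, so by L3 and concavity $J_n$ eventually misses one of the two points. Thus $x_n\notin J_n^\delta$ and $k^{G_n}=\psi_+$.

Suppose that $I$ is not empty. By Step 1 and concavity, $\gamma_n'-\gamma_0'=O(\eps_n^{1/2})$ on compact subsets of $I$, so $J_n$ eventually contains each of them. By maximality of $I$, it eventually excludes each interior point of the support of $G_0$ that is outside the closure of $I$. So the values of $G_n$ at the endpoints of $J_n$ converge to those of $G_0$ at the endpoints of $I$. In particular, eventually $J_n^\delta\subset I^{\delta/2}$.

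By Lemmas~\ref{shape} and~\ref{envelope}, the functions $k^{G_n}$ are bounded in supremum norm and total variation. By Helly's theorem every subsequence has a pointwise convergent subsequence. Its limit is concave on $I^\delta$ and equals the step at $x_0$ almost everywhere outside. By L3 it satisfies \eqref{proj} under $G_0$ for all convex Lipschitz $v$. These are dense in the convex cone, as one sees by extending along tangents. Hence
\[
 k^{G_n}\to k_0^G:=k_+[G_0,I^\delta]\quad\text{in }L^2(G_0).
\]
Define $k_0^F$ similarly, and put
\[
 \sigma_{U,\delta}^2=\Var_{G_0}(k_0^G)+\lambda r_0^2\Var_{F_0}(k_0^F).
\]
Lindeberg's theorem gives $\sqrt n\,c_n(F_n,G_n)\to z\sigma_{U,\delta}$. By \eqref{pyth}, $\sigma_{U,\delta}\le\sigma$. The same subsequence argument, with $CH$ as dominating function, gives $\sigma_{U,\delta}\to\sigma_U$ as $\delta\downarrow0$.

\emph{Step 3: the sign of the bias.} Eventually either $k^{G_n}=\psi_+$, or $g_0/g_n$ is bounded and log-convex on $J_n^\delta$. In both cases \eqref{proj}, applied under $G_n$, gives
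\[
 \int(\psi_+-k^{G_n})\dd G_0\ge0=\int(\psi_+-k^{G_n})\dd G_n.
\]
The same holds for $F$. Replacing the steps in \eqref{linear} by $k^{G_n}$ and $k^{F_n}$ can therefore only increase the right side.

\emph{Step 4: conclusion.} Every accepted pair in $\mathcal N_n$ now satisfies
\begin{align*}
 R(t;F,G)-\theta_0\le{}&c_n(F,G)+\int k^G\dd(\Gn-G_0)\\
 &+r\int k^F\dd(\Fm-F_0)+o(n^{-1/2}).
\end{align*}
Functions bounded in supremum norm and variation form a Donsker class \citep[Example 19.11]{vaart}. By Step 2 and asymptotic equicontinuity, we may replace $k^G,k^F,r$ by $k_0^G,k_0^F,r_0$ at a uniform cost of $\op(n^{-1/2})$. Thus
\begin{equation}\label{upper}
 \sqrt n(U_n^\delta-\theta_0)\le\sigma_{U,\delta}(z+Z_n)+\op(1),\qquad Z_n\to_dN(0,1),
\end{equation}
which proves (b).\hfill$\Box$

\paragraph{Proof of Corollary~\ref{length}.}
We follow \citet{pratt}. By Fubini's theorem, $\sqrt n$ times the expected length of $C_n$ is $\int_\R\Pr(\theta_0+c/\sqrt n\in C_n)\dd c$. The lower bound follows from \eqref{false}, its reflection and Fatou's lemma.

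For the upper bound regard $\theta_0$ as a constant, and take the interval
\[
 [\min(L_n^\delta,\theta_0),\ \max(U_n^\delta,\theta_0)].
\]
It can miss any given value on one side only, so it is valid. Outside an event of probability $o(n^{-1})$, Step 4 bounds $\sqrt n(U_n^\delta-\theta_0)_+$ by a constant times $1+\sqrt n\|\Gn-G_0\|_\infty+\sqrt n\|\Fm-F_0\|_\infty$. On that event it is at most $\sqrt n$. It is therefore bounded in $L^2$, and \eqref{upper} gives
\[
 \limsup_{n\to\infty}\sqrt n\,\E(U_n^\delta-\theta_0)_+\le\sigma_{U,\delta}\int_0^\infty\Phi(z-c)\dd c.
\]
Add the corresponding bound for $L_n^\delta$ and let $\delta\downarrow0$.\hfill$\Box$

\section{Proof of Theorem~\ref{constant}}
By \eqref{pyth}, $v_\pm(P)\le\Var_P(\psi_\pm)$. Equality holds exactly when $I=I(P,x)$ is empty, since a step inside $I$ is not concave. This proves the upper bound and its equality case.

For the lower bound it suffices to show that
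\begin{equation}\label{onesample}
 v_+(P)+v_-(P)>(2/e)\Var_P(\psi_+).
\end{equation}
Indeed, applying this to $F$ and $G$ gives $(\sigma_U+\sigma_L)^2\ge\sigma_U^2+\sigma_L^2>(2/e)\sigma^2$. Sharpness is \eqref{laplace}.

We may assume that $I$ is not empty. Let $V\sim P(\cdot\mid I)$, $\psi=1_{\{V>x\}}$ and $q=\E\psi$. By reflection assume $q\le1/2$. Let $d_+$ and $d_-$ be the squared $L^2$ distances from $\psi$ to the concave and to the convex functions of $V$. Then
\[
 v_\pm(P)=\Var_P(\psi_+)-P(I)d_\pm,\qquad P(I)\,q(1-q)\le\Var_P(\psi_+).
\]
So \eqref{onesample} follows from
\begin{equation}\label{dsum}
 d_++d_-<(2-2/e)\,q(1-q).
\end{equation}

\emph{A convex approximation.} Rescale so that $x=0$ and $\E(V\mid V>0)=1$. By L1, $\Pr(V>s)\le qe^{-\rho s}$ for all real $s$, where $\rho$ is the hazard rate at $0$. Integrating over $s>0$ gives $\rho\le1$. For $h=(V+1)_+$ we have $\E h\psi=2q$ and, by L1 again,
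\begin{align*}
 \E h^2&=\int_0^12u\Pr(V>u-1)\dd u+q\,\E(2V+V^2\mid V>0)\\
 &\le q\int_0^12ue^{1-u}\dd u+4q=2eq.
\end{align*}
The best multiple of $h$ therefore gives $d_-\le q-(2q)^2/(2eq)=(1-2/e)q$.

\emph{An affine approximation.} Let $M\le x$ be the median of $V$, and let $m_+$ and $m_-$ be the means of $|V-M|$ given $V>M$ and given $V<M$. Then
\[
 \Cov(\psi,V)\ge q\{\E(V\mid V>M)-\E V\}=q(m_++m_-)/2.
\]
By L1,
\[
 \Var(V)\le m_+^2+m_-^2-\tfrac14(m_+-m_-)^2\le\tfrac34(m_++m_-)^2.
\]
Linear regression of $\psi$ on $V$ thus gives $d_+\le q(1-q)-q^2/3$.

Adding the two bounds, we get
\[
 d_++d_-\le(2-2/e)\,q(1-q)-(2/e-2/3)\,q^2.
\]
This proves \eqref{dsum}, because $e<3$.\hfill$\Box$

\section{Proof of Theorem~\ref{phase} and Corollary~\ref{size}}
By affine equivariance we take $G_0$ in standard form. Probabilities refer to the sample and the resample jointly, unless stated otherwise.

Let $y=y_n$ be any sequence with $p=G(y)\sim p_n$, and put $w=G(y)/g(y)$. Define $\kappa=1/\log(1/p)$, $p$ or $0$ in the normal, logistic or Laplace case. Log-concavity gives $G(y+ws)\le pe^s$ for all $s$. Uniformly for bounded $s$,
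\begin{equation}\label{tail}
 G(y+ws)=p\exp\{s+O(\kappa s^2)\},\qquad-\frac{\mathrm d^2}{\mathrm ds^2}\log g(y+ws)\asymp\kappa.
\end{equation}
In the normal case this follows from $w^2\sim1/\{2\log(1/p)\}$, $-1<(\log G)''<0$ and $(\log g)''=-1$. In the logistic case $w=1/(1-p)$ and $(\log g)''=2(\log G)''=-2G(1-G)$. In the Laplace case $w=1$ and the tail is exactly exponential.

The hypothesis of (a) implies $\sqrt{np}\,\kappa\to0$, and that of (b) implies $\sqrt{np}\,\kappa\to\infty$. For the normal case, note that $\log(1/p)\sim\log n$ under (a), and that eventually $\log(1/p)\le\log n$ under (b).

Let $\Gn^\#$ be the empirical distribution function of the resampled cases, and put
\begin{align*}
 \Delta_n(s)&=\sqrt{n/p}\,(\Gn^\#-G)(y+ws),\\
 D_n(s)&=\sqrt{n/p}\,(\hat G^\#-G)(y+ws).
\end{align*}
By \eqref{moment}, a variance computation and L4, for all $s$,
\begin{equation}\label{local}
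 \E|D_n(s)|+\E|\Delta_n(s)|\le Ce^{s/2},\qquad\int_{-\infty}^sD_n\le\int_{-\infty}^s\Delta_n.
\end{equation}
We may write $\Gn=\mathbb U_n\circ G$ and $\Gn^\#=\mathbb U_n'\circ\Gn$, with independent uniform empirical distribution functions. Since $p\to0$ and $np\to\infty$, the process $\sqrt{n/p}\,(\mathbb U_n(pu)-pu)$ converges weakly on compact sets to a standard Brownian motion $W(u)$ \citep[Section 19.5]{vaart}. The same is true for $\mathbb U_n'$, and $\Gn(y+ws)/p\to e^s$ locally uniformly in probability. Therefore
\begin{equation}\label{brown}
 \Delta_n(s)\to_d\sqrt2\,W(e^s)\quad\text{uniformly on compact sets}.
\end{equation}

\begin{lemma}\label{flat}
If $\sqrt{np}\,\kappa\to0$, then $\Pr(D_n(0)\ge-\eta_n)\to0$ for every sequence $\eta_n\to0$.
\end{lemma}

\begin{proof}
The function
\[
 \phi_n(s)=\sqrt{np}\,\{\log\hat G^\#(y+ws)-\log p-s\}
\]
is concave by L1. Since $e^u\ge1+u$ and $G(y+ws)\le pe^s$, we have $D_n(s)\ge e^s\phi_n(s)$ for all $s$. For fixed $s$, \eqref{tail} and \eqref{local} give $\phi_n(s)=e^{-s}D_n(s)+\op(1)$.

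Fix $S,M>0$ and $T\ge2Se^S$. By \eqref{local} and Markov's inequality, the following holds outside an event of probability at most $Ce^{-T/2}+C/M+o(1)$. If $D_n(0)\ge-\eta_n$, then
\[
 \phi_n(0)\ge-S/T,\qquad\phi_n(T)\ge-1,\qquad\int_{-\infty}^0(|D_n|+|\Delta_n|)\le M.
\]
Concavity then gives $\phi_n\ge-2S/T\ge-e^{-S}$ on $[0,S]$. So $\int_0^sD_n\ge-1$ for $0\le s\le S$, and \eqref{local} gives $\int_0^s\Delta_n\ge-M-1$. By \eqref{brown},
\begin{align*}
 \limsup_{n\to\infty}\Pr(D_n(0)\ge-\eta_n)\le{}&Ce^{-T/2}+C/M\\
 &+\Pr\Bigl(\min_{0\le s\le S}\sqrt2\int_0^sW(e^u)\dd u\ge-M-1\Bigr).
\end{align*}
The process $e^{-s/2}\int_{-\infty}^sW(e^u)\dd u$ is stationary, Gaussian and nondegenerate, and its covariance tends to zero. It is thus ergodic, and almost surely falls below $-1$ at arbitrarily large $s$. Hence the last probability tends to zero as $S\to\infty$. Let $T$, $S$ and $M$ tend to infinity in this order.
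\end{proof}

\begin{lemma}\label{curved}
If $\sqrt{np}\,\kappa\to\infty$, then $D_n(0)-\Delta_n(0)=\op(1)$.
\end{lemma}

\begin{proof}
Fix $h\in(0,1)$. For $j=0,1,2$, let $\pi_j$ and $\hat\pi_j$ be the masses of $[y+jhw,\,y+(j+1)hw]$ under $G$ and $\hat G^\#$. By \eqref{tail} and \eqref{local}, $\pi_j\asymp p$ and $\hat\pi_j/\pi_j=1+\Op((np)^{-1/2})$.

Put $\gamma(s)=\log g(y+ws)$. The second derivative of $s\mapsto\log\int_s^{s+h}e^\gamma$ is $\E\gamma''+\Var(\gamma')$, with moments taken under the density proportional to $e^\gamma$ on $[s,s+h]$. By \eqref{tail}, the first term is negative and of order $\kappa$, and the second is $O(\kappa^2)$. As $\kappa\to0$, there is $c>0$ such that eventually
\[
 \log\frac{\pi_1^2}{\pi_0\pi_2}\ge c\kappa.
\]
Since $\kappa\gg(np)^{-1/2}$, we have $\hat\pi_1^2>\hat\pi_0\hat\pi_2$ with probability tending to one. If $[y,y+3hw]$ contained no knot, these two quantities would be equal. The same argument applies to the left of $y$.

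So, with probability tending to one, $y$ lies between consecutive knots $a,b$ within distance $3hw$ of it. Apply \eqref{sandwich} at $y$, and subtract $\int\psi_-\dd(\Gn^\#-G)$ from all three terms. The integrands $k_--\psi_-$ and $1-k_+-\psi_-$ vanish outside $[a,b]$. By Lemmas~\ref{shape} and~\ref{envelope} and by \eqref{tail}, their total variation is bounded by a constant not depending on $h$. Integration by parts gives
\[
 |D_n(0)-\Delta_n(0)|\le C\sup_{|s|\le4h}|\Delta_n(s)-\Delta_n(0)|.
\]
Use \eqref{brown} and let $h\downarrow0$.
\end{proof}

Both lemmas also hold for the original sample in place of the resample. The only change is that the factor $\sqrt2$ disappears from \eqref{brown}.

\paragraph{Proof of Theorem~\ref{phase}.}
Put $\xi=n^{-1/2}p_n^{-1/4}$, so that $\xi\to0$ and $\sqrt n\,\xi\to\infty$. Since $1/w=O(\sqrt{\log(1/p_n)})$, \eqref{tail} gives
\begin{equation}\label{shift}
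 G(x\pm\xi)=p_n+o(\sqrt{p_n/n}).
\end{equation}
By \eqref{moment}, $\hat F^\#(x\pm\xi)=F(x\pm\xi)+\Op(n^{-1/2})$. As $f(x)>0$, the estimated threshold lies within $\xi$ of $x$ with probability tending to one. On this event
\begin{equation}\label{squeeze}
 \hat G^\#(x-\xi)\le1-\hat R^\#\le\hat G^\#(x+\xi).
\end{equation}
The corresponding inequalities hold for $\hat R$, for $\tilde R$ and for its bootstrap version $\tilde R^\#$.

For (a), Lemma~\ref{flat} at $y=x+\xi$ and \eqref{shift} give $\Pr(\hat G^\#(x+\xi)\ge p_n)\to0$. Hence $\Pr(\hat R^\#\le\theta_n)\to0$, and likewise for $\hat R$. By Markov's inequality, the conditional probability of $\hat R^\#\le\theta_n$ given the data is less than $\alpha$ with probability tending to one. The lower endpoint of the interval then exceeds $\theta_n$.

For (b), Lemma~\ref{curved} at $y=x\pm\xi$, together with \eqref{brown}, \eqref{shift} and \eqref{squeeze}, gives
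\[
 1-\hat R^\#=\Gn^\#(x)+\op(\sqrt{p_n/n}),\qquad1-\hat R=\Gn(x)+\op(\sqrt{p_n/n}).
\]
The same expansions hold for $\tilde R^\#$ and $\tilde R$ under C1 and C2 alone, since Lemma~\ref{curved} is not needed for them. By Markov's inequality the remainders are also negligible conditionally on the data, in probability. Given the data, $n\Gn^\#(x)$ is binomial with parameters $n$ and $\Gn(x)=p_n(1+\op(1))$. Its normal approximation shows that the endpoints are
\[
 1-\Gn(x)\pm(z+\op(1))\sqrt{p_n/n}.
\]
Finally $\sqrt{n/p_n}\,(\Gn(x)-p_n)\to_dN(0,1)$, which proves (b) and (c).\hfill$\Box$

\paragraph{Proof of Corollary~\ref{size}.}
For the first claim take $F$ and $G_0$ normal and $np_n=\log n$ in Theorem~\ref{phase}(a). For the second take both to be standard Laplace. If the claim failed, there would be shifts $\mu_j\to\infty$ at each of which the coverage is at least $\eta$ for infinitely many $n$. Choose such sample sizes $n_j\uparrow\infty$ with $n_jG_0(x-\mu_j)\to\infty$. This contradicts Theorem~\ref{phase}(a), whose proof applies along any subsequence.\hfill$\Box$

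\end{document}
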